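# The limit of linear quantum feedback for state preparation with inefficient detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovian feedback on a qubit monitored along $z$, at rate $\gamma$ and efficiency $0<\eta<1$, stalls at Bloch vector length $\sqrt\eta$. We ask how much is gained by passing the current through an arbitrary time-dependent linear filter of memory $\tau$, with all rotations still about the $y$ axis. We construct a filter that, for weak gain and long running time, approaches the length $x$ given by $(1-x^2)^{-1}=(1-\eta)^{-1}+2\eta\gamma\tau$. We then prove that it is asymptotically optimal. For fixed $\eta$ and $\gamma\tau\to\infty$, the infimum of $1-x$ over all such filters, gains, drives and running times is $(1+o(1))/(4\eta\gamma\tau)$. The error of single-axis linear feedback therefore falls at best inversely with time, whereas one threshold decision makes it fall exponentially. If predetermined instantaneous pulses about $z$ are also allowed, the ceiling disappears for every $\tau>0$.

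## 1. Motivation

The simplest feedback controller is a linear circuit between the detector and the drive. With a perfect detector such a circuit can be optimal. Jacobs' protocol [1] prepares a qubit as fast as possible [2], and it needs only a drive proportional to the current, that is, Markovian feedback [3]. Combes and Wiseman [4] found that at efficiency $\eta$ the locally optimal version of this protocol stops at Bloch vector length $\sqrt\eta$. Here we determine how far a better linear circuit can improve on that value.

We keep their model. The qubit starts completely mixed, and between rotations it obeys
$$d\rho=2\gamma\,\mathcal D[J_z]\rho\,dt+\sqrt{2\gamma\eta}\,\mathcal H[J_z]\rho\,dW,\qquad dY=\sqrt{2\gamma\eta}\,z\,dt+dW. \tag{1}$$
Here $J_z=\sigma_z/2$, $\mathcal D[J_z]\rho=J_z\rho J_z-\rho/4$, $\mathcal H[J_z]\rho=J_z\rho+\rho J_z-z\rho$, and $Y$ is the record. The controller rotates the qubit about $y$, with unlimited strength, to maximize the mean Bloch component $\langle x(T)\rangle$.

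A protocol is *linear with memory $\tau$* if the total angle applied up to time $t$ is
$$\Phi_t=a_t+\int_0^tK_t(s)\,dY_s, \tag{2}$$
where $a$ and $K$ are deterministic and measurable, $K_t\in L^2[0,t]$, and $K_t-K_{t'}$ vanishes outside $[t'-\tau,t]$ whenever $t'<t$. Thus the drive uses only the last $\tau$ units of the current. We read Eq. (1) in the frame that undoes the rotation, so $\Phi$ needs no regularity in $t$. The class includes pulses, delays, integrators and arbitrary open-loop drives. Markovian feedback has $\tau=0$. Let $X(\tau)$ be the supremum of $\langle x(T)\rangle$ over the class and over all $T$.

Patti *et al.* [5] showed that the best stationary Markovian length is $\sqrt\eta$ at other target angles too. In their simulations, filtering and delay degraded the protocol. Chen *et al.* [6] found numerically that combining proportional and integral feedback helps to entangle two qubits when $\eta<1$, and our construction builds on that idea. Evolution equations for filtered feedback are also available [7].

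We know of no earlier limit for this problem that holds over all filters. The fidelity bounds of Refs. [8] weigh decoherence against control strength, which here is unlimited. Optimal state-based control at $\eta<1$ was studied in Refs. [9], and Liu *et al.* [10] proved that its best decay exponent for the mean impurity is $\eta\gamma$. For protocols of the form (2), we show that the preparation error has no positive exponent.

**Theorem 1.** *For $0<\eta<1$ and $\tau\ge0$, we have $X(\tau)\ge x_{\rm w}$, where $x_{\rm w}>0$ is given by*
$$\frac1{1-x_{\rm w}^2}=\frac1{1-\eta}+2\eta\gamma\tau .$$

This exceeds $\sqrt\eta$ for every $\tau>0$. Our main result is the matching converse for long memory.

**Theorem 2.** *For fixed $0<\eta<1$, as $\gamma\tau\to\infty$,*
$$1-X(\tau)=\frac{1+o(1)}{4\eta\gamma\tau}.$$

The restriction to one axis is essential.

**Theorem 3.** *If linear feedback pulses about $y$ may be interleaved with predetermined instantaneous pulses about $z$, then the supremum of $\langle x(T)\rangle$ over protocols and running times is $1$ for every $\eta>0$ and $\tau>0$.*

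Section 2 treats a protocol with a single rotation. Section 3 develops the estimates used later. Theorems 1, 2 and 3 are proved in Secs. 4, 5 and 6, and Sec. 7 compares the protocols. In Secs. 2–6 we set $2\gamma=1$.

## 2. State preparation with one linear rotation

Without control, the qubit may be regarded as having $z=b=\pm1$, and $Y_T$ is Gaussian with mean $b\sqrt\eta\,T$ and variance $T$. A final rotation by $\frac\pi2\,\mathrm{sgn}\,Y_T$ gives $\langle x\rangle=\mathrm{erf}\sqrt{\eta T/2}$, as found in Ref. [4] for $\eta=1$. The linear substitute is a rotation by $\pi Y_T/(2\sqrt\eta\,T)$, which gives
$$\langle x\rangle=e^{-\pi^2/(8\eta T)}. \tag{3}$$

This error is of order $1/T$ because a linear circuit passes on the noise with the signal. If a rotation differs by $\phi$ between the two values of $b$, its variance is at least $\phi^2/(4\eta\tau)$.

That observation alone does not prove Theorem 2. Later feedback can repair earlier mistakes, the record in a closed loop is not Gaussian, and measurement backaction can cancel feedback noise. At $\eta=1$ the cancellation can be perfect.

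## 3. Rotations between two projective measurements

We use linear trajectories [11]. Let a fictitious second detector collect the lost signal, with record $Y'$, and put $B=\sqrt\eta\,Y+\sqrt{1-\eta}\,Y'$. Under the ostensible measure $Q$, the two records are independent Wiener processes. Encode a state with real amplitudes $\psi_\pm$ as $\psi_++i\psi_-$. Then $\sigma_z$ acts as complex conjugation, and a rotation acts as multiplication by $e^{i\Phi/2}$.

A *block* is an interval $[0,\ell]$ that starts with $z=b=\pm1$ and ends with a projective measurement of $z$. Angles are measured from the start of the block. With the initial state factored out, its amplitude is $\Psi[\Phi]=e^{i\Phi_\ell/2}\psi_\ell$, where
$$d\psi=-\tfrac18\psi\,dt+\tfrac b2e^{-i\Phi_t}\psi^*\,dB,\qquad\psi_0=1. \tag{4}$$
The outcomes $b$ and $-b$ have weights $(\mathrm{Re}\,\Psi)^2dQ$ and $(\mathrm{Im}\,\Psi)^2dQ$. Norms of $\psi$ and $\Psi$ are taken in $L^2(Q)$.

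Below, $C$ and $c$ denote positive constants depending at most on $\eta$. The constants $C_L$ and $c_L$ may also depend on an upper bound $L$ for $\ell$.

Let $\mu$ be Lebesgue measure on the block plus a unit atom at its end. Define
$$\tilde f_t=f_t-\tfrac12\int_0^te^{-(t-s)/2}f_s\,ds,\qquad\|f\|_Z^2=\int\tilde f^{\,2}d\mu .$$
This norm discounts slow rotations, which the Zeno effect suppresses. Young's inequality and the inversion $f_t=\tilde f_t+\frac12\int_0^t\tilde f$ give
$$c_L\|f\|_{L^2(\mu)}\le\|f\|_Z\le3\|f\|_{L^2(\mu)},\qquad\Big\|\int_0^{\cdot}g\Big\|_Z^2\le5\int_0^\ell g^2dt. \tag{5}$$

### 3.1 Comparing two protocols

**Lemma 1.** *Consider a block with a given initial bit.*

*(a) For any adapted $\Phi,\Phi'$, with the expectation taken under protocol $\Phi$,*
$$\|\Psi[\Phi]-\Psi[\Phi']\|^2\le C(1+\ell)\int E\min\{1,(\Phi-\Phi')^2\}\,d\mu .$$

*(b) For deterministic $\Phi,\Phi'$, we have $\|\Psi[\Phi]-\Psi[\Phi']\|\le\frac12\|\Phi-\Phi'\|_Z$.*

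*(c) Suppose a deterministic $\Phi$ gives one outcome with probability $1-p\ge3/4$. Then there is an integer-valued function $k$ such that this outcome is $b(-1)^{k_\ell}$ and $\|\Phi-\pi k\|_Z^2\le Cp$.*

*Proof.* (a) Put $D=\psi'-\psi$ and $g_t^2=E|e^{i\Phi'_t}-e^{i\Phi_t}|^2$. Itô's rule gives $\frac d{dt}\|D\|^2\le\frac12\|D\|g+\frac14g^2$. Hence $\sup_t\|D\|^2\le(\frac\ell4+\frac12)\int g^2dt$. The final phase accounts for the atom of $\mu$.

(b) Put $\varphi=\Phi'-\Phi$. The overlap $O=E_Q[\psi^*\psi']$ obeys $\dot O=\frac14(e^{-i\varphi}O^*-O)$. So $O=Ee^{i\chi/2}$, where $\chi$ starts at zero and jumps to $-\chi-2\varphi$ at rate $1/4$. Its moment equations give $E\chi+\varphi=\tilde\varphi$ and $\frac d{dt}\mathrm{Var}\,\chi=\tilde\varphi^2$. The squared distance is therefore
$$2-2E\cos\tfrac12(\chi_\ell+\varphi_\ell)\le\tfrac14E(\chi_\ell+\varphi_\ell)^2=\tfrac14\|\varphi\|_Z^2 .$$

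(c) Let the mean Bloch vector have length $r$. Write its angle from the initial pole as $\Phi+\chi=\pi k+\Delta$, with $|\Delta|\le\pi/2$. Dephasing gives $\dot r=-\frac12r\sin^2\Delta$ and $\dot\chi=-\frac12\sin\Delta\cos\Delta$, with $r_0=1$ and $\chi_0=0$. Since $1-2p=r_\ell\cos\Delta_\ell$, taking logarithms gives $\int\Delta^2d\mu\le Cp$. Now apply Eq. (5) to the two terms of $\Phi-\pi k=\Delta-\chi$. ∎

The *affinity* of two laws is $\mathrm{Aff}(P,P')=\int\sqrt{dP\,dP'}$. It cannot decrease when data are discarded. If it tends to one, the total variation distance tends to zero. For one block it is at least $1-\frac12\|\Psi-\Psi'\|^2$. To join blocks we use a standard Hellinger-process argument [12].

**Lemma 2.** *Let $P,P'$ be laws of a finite sequence. Let $q_i$ be the affinity of the conditional laws of term $i$, given the earlier terms. Then for $0<q\le1$,*
$$\mathrm{Aff}(P,P')\ge q-P\Big(\prod_iq_i<q\Big)^{1/2}.$$

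*Proof.* Stop just before the running product falls below $q$. This is a stopping time, because $q_{i+1}$ is known at step $i$. The geometric mean of the two conditional laws, divided by $q_i$, is a probability law. So the stopped sequences have affinity at least $q$. Histories that run to the end contribute at most $\mathrm{Aff}(P,P')$. By Cauchy–Schwarz, the others contribute at most the stated square root. ∎

### 3.2 Small rotations

Fix a deterministic integer-valued function $k$, and put $\sigma_t=b(-1)^{k_t}$. Let $\bar P$ be the law under the protocol $\pi k$. Under $\bar P$ we have $dY=\sqrt\eta\,\sigma\,dt+dW$, and $d\beta=\sigma\,dB-dt$ defines a Wiener process. We write $\bar E$ and $\|\cdot\|_p$ for expectations and norms under $\bar P$.

Let $\Phi=\pi k+\phi$, with $\phi$ adapted to $Y$. We allow $Y$ to include an earlier record that is independent of the noise in the block. For an adapted process $f$, define $\Theta[f]$, which is linear in $f$, by
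$$\Theta[f]=\theta_\ell,\qquad\theta=f+\vartheta,\qquad d\vartheta=-\theta\,(d\beta+\tfrac12dt),\qquad\vartheta_0=0. \tag{6}$$
The Burkholder and Gronwall inequalities give
$$\|\vartheta_t\|_p^2+\|\Theta[f]\|_p^2\le C_L\int\|f\|_p^2\,d\mu\qquad(p=2,4). \tag{7}$$

**Lemma 3.** *(a) Put $f_t=\sin\phi_t$ for $t<\ell$ and $f_\ell=2\sin(\phi_\ell/2)$. Define*
$$U=\int\|\min(1,|\phi|)\|_4^2\,d\mu,\qquad H=\int\|f\|_8^2\,d\mu .$$
*The outcome $-\sigma_\ell$ has weight $\mathcal A^2d\bar P$, where $\|2\mathcal A-\Theta[f]\|_2^2\le C_LUH$.*

*(b) For any square-integrable $f$ adapted to $Y$, put $\hat\theta=\bar E[\theta\,|\,Y]$. Then*
$$\bar E\,\Theta[f]^2=\bar E\hat\theta_\ell^2+(1-\eta)\int_0^\ell\bar E\hat\theta^2dt\ \ge\ c_L\int\bar Ef^2d\mu . \tag{8}$$
*If $f$ is deterministic, then $\bar E\,\Theta[f]^2=\|f\|_Z^2$.*

*Proof.* (a) Let $u=u_0+iu_1$ be the ratio of the solutions of Eq. (4) for $\Phi$ and for $\pi k$. Then
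$$du=\tfrac12(e^{-i\phi}u^*-u)(d\beta+\tfrac12dt),\qquad\mathcal A=\mathrm{Im}(e^{i\phi_\ell/2}u_\ell).$$
The inequalities used for Eq. (7) give $\|u\|_8\le C_L$, $\|u-1\|_4^2\le C_LU$ and $\|u_1\|_4^2\le C_LH$.

Taking imaginary parts gives exactly $2\mathcal A=\Theta[f+e]$, where $e=f(u_0-1)-(1-\cos\phi)u_1$ for $t<\ell$. At $t=\ell$, the factor $1-\cos\phi$ is replaced by $2-2\cos(\phi/2)$. Hölder's inequality gives $\int\|e\|_2^2d\mu\le C_LUH$, and Eq. (7) finishes the argument.

(b) The process $\hat\vartheta=\hat\theta-f$ obeys
$$d\hat\vartheta=-\hat\theta\,(\sqrt\eta\,\sigma\,dW+\tfrac12dt). \tag{9}$$
By Itô's rule,
$$\tfrac d{dt}\bar E\vartheta^2=\bar E[f\hat\theta],\qquad\tfrac d{dt}\bar E\hat\vartheta^2=\bar E[f\hat\theta]-(1-\eta)\bar E\hat\theta^2 .$$
The difference of these two second moments is the mean conditional variance of $\theta$, which proves the identity. The inequality follows from $f=\hat\theta-\hat\vartheta$, Eq. (9) and $\eta<1$. For deterministic $f$, we have $\bar E\theta=\tilde f$ and $\frac d{dt}\mathrm{Var}\,\theta=\tilde f^2$. ∎

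## 4. State preparation with weak filtered feedback

A final fixed rotation is free, so from now on the target is $z=+1$. Put
$$\Lambda_0=\frac1{1-\eta},\qquad\Lambda=\Lambda_0+\tau,\qquad\omega=\sqrt{\Lambda(1+\eta\Lambda)} .$$
The filter combines a proportional term, a moving integral, a delayed term and a constant drive. With gain $\kappa$, it is $d\Phi=\kappa\,df$, where
$$df_t=\frac\eta{1-\eta}\,dY_t+\tfrac12(Y_t-Y_{t-\tau})\,dt+dY_{t-\tau}-\tfrac12\omega\,dt. \tag{10}$$

*Proof of Theorem 1.* One cycle consists of waiting for a time $\tau$, running Eq. (10) for a time $\ell$, and waiting again. Different cycles use disjoint parts of the record, so their averaged channels compose.

As the second wait grows, a cycle acts on the poles as a two-state Markov chain. Let $p_b$ be its probability of leaving $z=b$. Repeating the cycle shows that
$$X(\tau)\ge\frac{p_--p_+}{p_-+p_+}. \tag{11}$$
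By Lemma 3(a) with $k=0$, we have $4p_b/\kappa^2\to\bar E\,\Theta[f]^2$ as $\kappa\to0$.

It remains to evaluate Eq. (8) for large $\ell$. By Eq. (9), the mean of $\hat\theta_t$ tends to $m=b\sqrt\eta\,(2\Lambda_0+\tau)-\omega$. Up to an exponentially decaying transient, its fluctuation is
$$\int_0^t\big[G(t-s)-b\sqrt\eta\,e^{-(t-s)/2}\hat\theta_s\big]dW_s ,$$
where
$$G(s)=(\Lambda_0-2)e^{-s/2}+\mathbf 1_{s<\tau}+2e^{-(s-\tau)/2}\mathbf 1_{s\ge\tau}.$$
Direct integration over $s>0$ gives $\int Ge^{-s/2}=\Lambda_0$ and $\int G^2=\Lambda_0^2+\tau$.

By the Itô isometry, the variance obeys a renewal equation with kernel $\eta e^{-s}$. This kernel has mass less than one, so the variance converges, and its limit $v$ satisfies $(1-\eta)v=(\Lambda_0-b\sqrt\eta\,m)^2+\tau$. Hence
$$\lim_{\ell\to\infty}\frac{\bar E\,\Theta[f]^2}\ell=(1-\eta)(m^2+v)=(b\sqrt\eta\,\Lambda-\omega)^2+\Lambda=2\omega(\omega-b\sqrt\eta\,\Lambda).$$
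Equation (11) now gives $X(\tau)\ge\sqrt\eta\,\Lambda/\omega$. This is $x_{\rm w}$, since $(1-x_{\rm w}^2)^{-1}=1+\eta\Lambda$. ∎

## 5. The limit on all linear feedback

Let $\epsilon=(1-\langle z\rangle)/2$ be the error probability. Given Theorem 1, we must prove that $\epsilon\ge(1-o(1))/(4\eta\tau)$, uniformly over protocols.

We first isolate a last stretch of the record whose influence is too weak to repair every mistake. A successful protocol must make almost no mistakes there, which forces the record to be nearly Gaussian. We then count the mistakes that this Gaussian noise causes. Fix $0<\delta<1/2$ throughout.

### 5.1 Hidden projective measurements

Half of the undetected dephasing can be represented by unread projective measurements of $z$, at the times of a Poisson process of rate $(1-\eta)/4$. We call these times *cuts*.

Rescale time so that the remaining diffusive measurement has unit strength. The efficiency becomes $2\eta/(1+\eta)<1$, and the product $\eta\tau$ is unchanged. It therefore suffices to prove the bound for Eq. (1), with any $\eta<1$, supplemented by cuts at a fixed rate $\lambda>0$.

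Set $\Phi_t=0$ for $t<0$ and $\Phi_t=\Phi_T$ for $t>T$. Number the cuts $t_1<\dots<t_{n+1}$, from the last before $0$ to the first after $T$. They define blocks with lengths $\ell_j$ and measures $\mu_j$. An error means that the last bit is $-1$.

Let $K^s$ be the kernel with the record before time $s$ ignored. Define
$$\mathsf d(t,t')=\min\{1,\|K_t^s-K_{t'}^s\|_{L^2}\},\qquad\Omega(r)=\int_{\mathbb R}\mathsf d(t,t+r)^2dt,\qquad V=\int_0^1\Omega(r)\,dr .$$
By dominated convergence $V$ is continuous in $s$, and it vanishes at $s=T$. Let $s_0$ be the least $s\ge0$ with $V\le A/\tau$, where $A=A(\eta,\delta)$ will be chosen in Sec. 5.6. From now on $\mathsf d$, $\Omega$ and $V$ refer to $s_0$. Put $V_j=\int\mathsf d(t_j,t)^2d\mu_j(t)$.

We claim that with probability at least $1-\delta$ the cuts satisfy
$$\sum_j(1+\ell_j)^2V_j\le C_0V,\qquad\sum_jV_j\ge V/C_0, \tag{12}$$
where $C_0$ depends only on $\lambda$ and $\delta$.

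For the first inequality, note that $\sqrt\Omega$ is even and subadditive. Averaging $\Omega(r)\le2\Omega(r')+2\Omega(r-r')$ over $r'\in[0,1]$ gives $\Omega\le6V$ on $[0,1]$. Hence $\Omega(r)\le6(1+r)^2V$ for all $r\ge0$. The first sum has mean
$$\lambda^2\int_0^\infty e^{-\lambda\ell}(1+\ell)^2\Big[\Omega(\ell)+\int_0^\ell\Omega\Big]d\ell=O(V),$$
so Markov's inequality applies.

For the second, consider the pairs $(t,t+r)$ in the integral defining $V$. Those enclosing more than $N$ cuts contribute at most $\lambda V/N$ on average. They therefore contribute at most $V/2$ with probability at least $1-2\lambda/N$. For any other pair, apply the triangle inequality along the path from $t$ back to its preceding cut, through the enclosed cuts, to $t+r$. These pairs contribute at most $2(N+2)\sum_jV_j$. Taking $N$ large proves the claim.

We now condition on cuts that satisfy Eq. (12).

### 5.2 Discarding the early record

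Call a time $t$ in block $j$ *tame* if $\mathsf d(t_j,t)\le\tau^{-1/4}$. The other times have $\mu_j$-measure at most $\tau^{1/2}V_j=O(\tau^{-1/2})$. In particular, the end of each block is tame for large $\tau$.

For a cutoff $s_1\ge s_0$, define
$$F_j(t,s)=(K_t^{s_1}-K_{t_j}^{s_1})(s)\,\mathbf 1_{s<t_j}\,\mathbf 1_{t\text{ tame}},\qquad v_j=\int\|F_j(\cdot,s)\|_Z^2\,ds\le9V_j .$$
Write $F_j[dY]=\int F_j(\cdot,s)\,dY_s$. The memory condition confines $s$ to $[t_j-\tau,t_j]$. So for a Wiener process $W$ and any function $|h|\le\sqrt\eta$,
$$E\|F_j[dW]\|_Z^2=v_j,\qquad\|F_j[h\,ds]\|_Z^2\le\eta\tau v_j . \tag{13}$$
This is the signal-to-noise constraint of Sec. 2.

Put
$$M=(1+\delta)\eta\tau,\qquad S_j=\prod_{i\ge j}(1-Mv_i)_+ .$$
As the cutoff increases to $T$, the product $S_1$ increases continuously to $1$. Choose the least $s_1\ge s_0$ for which $S_1\ge\delta$. One of the following holds:

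1. $s_1=0$;
2. $s_1=s_0>0$ and $V=A/\tau$;
3. $s_1>s_0$ and $S_1=\delta$.

In cases 2 and 3, condition on the whole history before $s_1$, hidden outcomes included. The early record then contributes only to the offset $a$. The state at $s_1$ is pure, and it can be produced from $z=+1$ by a pulse at $s_1$. So the error is an average of the errors of protocols with kernel $K^{s_1}$, various offsets, and initial state $z=+1$. We replace the protocol by an arbitrary one of these. In case 1 we keep the mixed initial state.

It now suffices to show that every sequence of such protocols and cuts, with $\tau\to\infty$, satisfies
$$\liminf4M\epsilon\ge1-\delta . \tag{14}$$
Passing to a subsequence, we may assume that $4M\epsilon\le1$ and that one case holds throughout. Let $P$ be the law of the records and bits. All $o(1)$ terms below are uniform in $j$.

In block $j$, define the *reduced* angle $\Phi_j^0=a-a_{t_j}+F_j[dY]$. It is known at the start of the block. At tame times it differs from the true angle by an integral over the block's own record, whose mean square is at most $2(1+\ell_j)\mathsf d(t_j,t)^2$. By Lemma 1(a), for every past, the true and reduced amplitudes have squared distance at most
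$$\iota_j=C(1+\ell_j)^2\tau^{1/2}V_j,\qquad\text{where}\quad\sum_j\iota_j=o(1). \tag{15}$$

### 5.3 Mistakes survive

Call a record $y$ *typical at $t_j$* if some function $|h|\le\sqrt\eta$ satisfies
$$\sum_{i\ge j}\big\|F_i[\mathbf 1_{s<t_j}(dy-h\,ds)]\big\|_Z^2\le\tau^{-1/2}.$$
Under any protocol, $dY=h\,dt+dW$ with $|h|\le\sqrt\eta$. The vector $(F_i[\mathbf 1_{s<t}\,dW])_i$ is a Hilbert-space martingale in $t$, with final mean square $\sum_iv_i=O(1/\tau)$. By Doob's inequality, the record is typical at all cuts with probability $1-o(1)$.

Let $\epsilon_j(y,b)$ be the error probability given the record $y$ and the bit $b$ at $t_j$. We claim that for typical $y$ and $y'$,
$$\sqrt{\epsilon_j(y,+)}+\sqrt{\epsilon_j(y',-)}\ge\sqrt{S_j}-o(1). \tag{16}$$

To prove this, reverse the signs of the bits and of the record increments in the second experiment, from $t_j$ onwards. By Eq. (4), it becomes an experiment started from $+1$ whose controller receives $dy'$ followed by $-dY$.

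Compare the two experiments in block $i\ge j$, given the same history since $t_j$. Their controller inputs differ by a drift bounded by $2\sqrt\eta$, plus noise. By Eq. (13) and typicality, the reduced angles differ in norm by at most $2\sqrt{\eta\tau v_i}+n_i$, where $E\sum_in_i^2=o(1)$ in the first experiment. Lemma 1(b) and Eq. (15) then bound the conditional affinity:
$$q_i\ge1-\tfrac12\big(\sqrt{\eta\tau v_i}+\tfrac12n_i+2\sqrt{\iota_i}\big)^2\ge\sqrt{1-Mv_i}-\frac C\delta(n_i^2+\iota_i).$$
By Lemma 2, the two experiments have affinity at least $\sqrt{S_j}-o(1)$. Their last bits equal $+1$ with probabilities $1-\epsilon_j(y,+)$ and $\epsilon_j(y',-)$. Keeping only these bits gives Eq. (16).

In case 1, Eq. (16) with $j=1$ gives $\epsilon\ge\delta/4-o(1)$, which contradicts $4M\epsilon\le1$. So we are in case 2 or 3.

The mean of $\epsilon_j$ is $\epsilon$. Hence at each cut there are a bit $\bar b_j$ and a typical $y$ with $\epsilon_j(y,\bar b_j)\le2\epsilon$, and we may take $\bar b_1=+1$. By Eq. (16), every typical record with the opposite bit has error at least $S_j-o(1)$.

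Let $\zeta$ be the first $j$ for which block $j$ ends in $-\bar b_{j+1}$, with $\zeta=\infty$ if there is none. Since $S_j\ge\delta$,
$$\epsilon\ge(1-o(1))\sum_jS_{j+1}\,P(\zeta=j,\ Y\text{ typical at }t_{j+1}). \tag{17}$$
In particular, $P(\zeta<\infty)=o(1)$.

### 5.4 The record is nearly Gaussian

Let $p_j$ be the probability, given the past, that block $j$ ends in $-\bar b_{j+1}$. Then $E\sum_{j\le\zeta}p_j=P(\zeta<\infty)$. So with probability $1-o(1)$, we have $\zeta=\infty$ and $\sum_jp_j=o(1)$.

For the reduced angle, the corresponding probability is at most $2p_j+2\iota_j$. Lemma 1(c) therefore supplies integer-valued functions $k_j$, each determined by the past of its block, such that with probability $1-o(1)$,
$$\sum_j\|\Phi_j^0-\pi k_j\|_Z^2=o(1),\qquad\bar b_{j+1}=\bar b_j(-1)^{k_j(t_{j+1})}\ \text{ for all }j. \tag{18}$$
Where the lemma does not apply, set $k_j=0$.

Let $P^\circ$ be the law obtained by using $\pi k_j$ in each block. By Lemma 1(b), Eq. (15) and Lemma 2, it is within $o(1)$ of $P$ in total variation.

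Under $P^\circ$, we have $dY=h\,dt+dW$ with $h=\sqrt\eta\,b_j(-1)^{k_j}$ in block $j$, where $b_j$ is the bit at $t_j$. By Eq. (13), $\sum_j\|F_j[dW]\|_Z^2\to0$ in probability. So there is a realization in which this sum is $o(1)$, the bits are $\bar b_j$, and Eq. (18) holds. Freeze its functions $k_j$ and $h$, and call them $\bar k_j$ and $\bar h$. The deterministic functions
$$\alpha_j=a-a_{t_j}+F_j[\bar h\,ds]-\pi\bar k_j$$
then satisfy $\sum_j\|\alpha_j\|_Z^2=o(1)$.

Let $\bar P$ be the law of the open-loop protocol $\pi\bar k_j$. Its bits are $\bar b_j$, and its record $dY=\bar h\,dt+dW$ is Gaussian. Under $\bar P$ we have $\Phi_j^0-\pi\bar k_j=\alpha_j+F_j[dW]$. Applying Lemma 2 again, with $\bar P$ as the first law, gives
$$\|P-\bar P\|_{\rm TV}=o(1). \tag{19}$$

### 5.5 Noise causes mistakes

The error in Eq. (19) may be far larger than the probabilities in Eq. (17). We therefore need a relative estimate for each block.

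Fix $L$, and take a block with $\ell_j\le L$. Use the notation of Lemma 3, with the true angle $\phi=\Phi-\Phi_{t_j}-\pi\bar k_j$. Under $\bar P$, each $\phi_t$ is Gaussian. Write $m_t$ for its mean and $\nu_t=\|K_t^{s_1}-K_{t_j}^{s_1}\|_{L^2}$ for its standard deviation. At tame times, $|m_t|\le|\alpha_j(t)|+\sqrt L\,\nu_t$. Hence
$$U\le C_L(\|\alpha_j\|_Z^2+\tau^{1/2}V_j)=o(1).$$

For a Gaussian variable, $E\sin^2\phi=\frac12(1-e^{-2\nu^2})+e^{-2\nu^2}\sin^2m$. Also $|\sin\phi|\le\min\{1,|\sin m|+|\phi-m|\}$. So both $\|\sin\phi\|_2$ and $\|\sin\phi\|_8$ are comparable to $|\sin m|+\min(1,\nu)$. With Eqs. (7) and (8), the quantity $\Gamma_j=\bar E\,\Theta[f]^2$ satisfies
$$c_LH\le\Gamma_j\le\|\Theta[f]\|_4^2\le C_LH,\qquad H\ge c\int\min(1,\nu^2)\,d\mu_j . \tag{20}$$

Let $D_j$ be the density, with respect to $\bar P$, of $P(\,\cdot\,;\zeta\ge j)$ on the records up to $t_j$. By Eq. (19), $\bar E|D_j-1|=o(1)$. So there is an event $\mathcal G$, with $\bar P(\mathcal G)=1-o(1)$, on which $D_j\ge1-o(1)$ and $Y$ is typical at $t_{j+1}$. Lemma 3(a) gives
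$$\|2\mathcal A\mathbf 1_{\mathcal G}\|_2\ge\sqrt{\Gamma_j}-\|\Theta[f]\|_4\,\bar P(\mathcal G^c)^{1/4}-\sqrt{C_LUH}.$$
By Eq. (20), both corrections are $o(\sqrt{\Gamma_j})$. Therefore
$$P(\zeta=j,\ Y\text{ typical at }t_{j+1})\ge\bar E[D_j\mathcal A^2\mathbf 1_{\mathcal G}]\ge(1-o(1))\,\Gamma_j/4 . \tag{21}$$

It remains to show that feedback within a block cannot cancel noise from the earlier record:
$$\Gamma_j\ge(1-o(1))\,v_j . \tag{22}$$
Put $\xi=F_j[dW]$ and $\xi'_t=w_t\xi_t$, where $w_t=\cos m_t$, or $\cos(m_t/2)$ at the end of the block. Decompose
$$f=f^0+\xi'+g+g'.$$
At tame times, $f^0$ is the value of $f$ with $\xi$ set to zero, $g$ is the remainder, and $g'=0$. At the other times, $g'=f$ and the other three terms vanish. We correlate each term with $\Theta[\xi']$.

*The term $f^0$.* The variable $\Theta[f^0]$ depends only on the noise within the block. Given that noise, $\Theta[\xi']$ has mean zero. So the correlation vanishes.

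*The term $g$.* Taylor's theorem gives $\|g_t\|_2\le C\nu_t^2\le C\tau^{-1/4}\nu_t$ at tame times. By Eqs. (7) and (20), the correlation is $o(H)$.

*The term $g'$.* Let $\vartheta$ and $\vartheta'$ solve Eq. (6) for $g'$ and $\xi'$ respectively. We have $g'\xi'=0$, and $g'$ vanishes at the end of the block. So Itô's rule gives
$$\bar E\,\Theta[g']\Theta[\xi']=\bar E[\xi'_\ell\vartheta_\ell]+\tfrac12\int\bar E[g'\vartheta'+\xi'\vartheta]\,dt .$$
Since $\xi'$ is known at $t_j$, we may replace $\vartheta$ by its conditional mean given the past of the block. That mean has norm at most $\frac12\int\|g'\|_2\,dt$. The correlation is thus at most $C_L\sqrt H\int\|g'\|_2\,dt$ in absolute value. This is $o(H)$, because $g'$ is supported on a set of measure $o(1)$.

*The term $\xi'$.* By Lemma 3(b), $\bar E\,\Theta[\xi']^2=\bar E\|\xi'\|_Z^2$, whereas $v_j=\bar E\|\xi\|_Z^2$. The form $\|\xi\|_Z^2$ equals $\int\xi^2d\mu_j$ plus a quadratic form whose kernel is bounded by $C_L$. With integrals over tame times, the two means therefore differ by at most
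$$\tau^{-1/2}\int(1-w^2)\,d\mu_j+C_L\Big(\int(1-w)^2d\mu_j\Big)^{1/2}\int\bar E\xi^2\,d\mu_j .$$
This is $o(H)$, because $1-w_t^2\le C\bar Ef_t^2$ and $\int m^2d\mu_j=o(1)$ over tame times.

Combining the four terms,
$$\Gamma_j\ge2\bar E\,\Theta[f]\Theta[\xi']-\bar E\,\Theta[\xi']^2\ge v_j-o(H).$$
Since $H\le C_L\Gamma_j$, this proves Eq. (22).

### 5.6 Adding the mistakes

Equations (17) and (21) give, for each fixed $L$,
$$4M\epsilon\ge(1-o(1))\sum_{\ell_j\le L}S_{j+1}M\Gamma_j . \tag{23}$$

In case 2, Eq. (20) gives $\Gamma_j\ge c_LV_j$. Take $L=2C_0^2$. By Eq. (12), the blocks with $\ell_j\le L$ have $\sum V_j\ge V/(2C_0)$. Hence
$$4M\epsilon\ge(1-o(1))\,\frac{\delta\eta c_LA}{2C_0}.$$
Neither $C_0$ nor $c_L$ depends on $A$. We choose $A=4C_0/(\delta\eta c_L)$, so that case 2 contradicts $4M\epsilon\le1$.

In case 3, the sum $\sum_jS_{j+1}Mv_j$ telescopes to $1-S_1=1-\delta$. By Eq. (12), blocks longer than $L$ contribute at most $18C_0A/L$ to it. Equations (22) and (23) give
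$$\liminf4M\epsilon\ge1-\delta-18C_0A/L .$$
Letting $L\to\infty$ proves Eq. (14).

Finally, the cuts satisfy Eq. (12) with probability at least $1-\delta$. So every original protocol has
$$4\eta\tau\epsilon\ge\frac{(1-\delta)^2}{1+\delta}-o(1),$$
uniformly in the protocol. Letting $\delta\to0$ proves Theorem 2. ∎

## 6. State preparation with pulses about a second axis

The construction combines two known ideas. One is Fourier synthesis of pulse sequences in ensemble control [13]. The other is Hellman and Cover's rule of changing a stored decision only on extreme evidence [14].

*Proof of Theorem 3.* Measure for a time $\tau$, and let $R$ be the increment of $Y$. Pulses about $y$ through $\pm\varphi$, with $\varphi=c_1R+c_2$, are linear with memory $\tau$. Conjugating a fixed $z$ pulse by them gives rotations generated by $J_z\cos\varphi\pm J_x\sin\varphi$.

The difference of these generators is $2J_x\sin\varphi$. By the Trotter formula, finite pulse sequences therefore approximate $e^{-ig(R)J_x}$ uniformly in $R$, for any real trigonometric polynomial $g$. Such polynomials are dense in $L^2$ of any finite measure on the line. So we can approximate a cycle that flips the qubit exactly when $R<-r$.

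The likelihood ratio of $z=+1$ to $z=-1$ is $e^{2\sqrt\eta R}$. The flip probabilities of the ideal cycle thus obey $p_+/p_-\le e^{-2\sqrt\eta\,r}$, and repeating it drives $\langle z\rangle$ to a limit of at least $\tanh(\sqrt\eta\,r)$. Choose $r$ large, then the number of cycles, then the accuracy of the pulse sequences. ∎

## 7. Comparison of protocols

Table 1 collects the errors, with $\gamma$ restored. The example uses the efficiency considered in Ref. [4].

| Protocol | $1-\langle x\rangle$ | Value at $\eta=0.85$, $\gamma\tau=10$ |
|---|---|---|
| Markovian feedback, long time [4] | $1-\sqrt\eta$ | $0.078$ |
| One linear rotation at time $\tau$ | $1-e^{-\pi^2/(16\eta\gamma\tau)}$ | $0.070$ |
| Filter (10), weak gain and long time | $1-x_{\rm w}$ | $0.021$ |
| One threshold rotation at time $\tau$ | $\mathrm{erfc}\sqrt{\eta\gamma\tau}$ | $4\times10^{-5}$ |
| Linear feedback with $z$ pulses, long time | arbitrarily small | – |

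*Table 1. Errors of protocols that use at most the last $\tau$ units of the current.*

Every protocol of the form (2) that runs for a time $T$ has memory at most $T$, even if its filter has an infinite tail. So Theorem 2 and Eq. (3) also bound the speed of preparation. For fixed $0<\eta<1$ and $\gamma T\to\infty$,
$$\frac{1-o(1)}{4\eta\gamma T}\le1-\sup\langle x(T)\rangle\le\frac{\pi^2}{16\eta\gamma T},$$
where the supremum is over all linear protocols about $y$.

## 8. Discussion

The ceiling $\sqrt\eta$ is the zero-memory case of a broader limitation. With perfect detection, single-axis linear feedback reaches error $\epsilon$ in a time of order $\ln(1/\epsilon)$. With any fixed loss it needs a time of order $1/\epsilon$, whatever the filter. A threshold element restores the logarithm, and predetermined pulses about a second axis remove the ceiling at fixed memory.

Our converse is asymptotic, and it is not uniform as $\eta\to1$. We conjecture, but have not proved, that $X(\tau)=x_{\rm w}$ for every $\tau$. The best constant at fixed running time also remains open, within the factor $\pi^2/4$ above.
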